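\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On Global Convergence of Gradient Descent for Generalized Phase
Retrieval: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of $x\in\C^n$ from intensities $y_r=|a_r^*x|^2$ by
gradient descent on the least-squares cost. Li and Zhou stated that, given
$O(n\log n)$ Gaussian measurements or $O(\log^3n)$ coded diffraction patterns,
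suitable stepsizes contract the distance to the solution at every step, from any
nonzero initial point. We show that this statement is false: from a typical point
of norm $\|x\|/2$, every positive stepsize increases the distance. We then give a
short proof of a corrected theorem. From almost every point of a given ball,
gradient descent with an explicit stepsize converges to a solution, and the
distance contracts geometrically after finitely many steps. One argument covers
both models, and $O(\log^2n)$ patterns are enough. It rests on the norm of one
random matrix and on the empirical characteristic function of the sampling
vectors.
\end{abstract}

\section{Introduction}

Detectors in crystallography, microscopy and optics record the intensity of a
wave and lose its phase \cite{survey}. The generalized phase retrieval problem
models this loss. Given sampling vectors $a_r\in\C^n$ and the data
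\begin{equation}\label{eq:data}
 y_r=|a_r^*x|^2,\qquad r=1,\ldots,m,
\end{equation}
one has to determine $x$ up to a unimodular factor. Semidefinite relaxation does
this for Gaussian vectors \cite{CSV} and for coded diffraction patterns (CDP)
\cite{CDP,HL}, but works with $n\times n$ matrices. It is cheaper to minimize
\begin{equation}\label{eq:cost}
 f(z)=\frac1{2m}\sum_{r=1}^m\bigl(|a_r^*z|^2-y_r\bigr)^2
\end{equation}
by gradient descent. Cand\`es, Li and Soltanolkotabi \cite{WF} proved convergence
from a carefully constructed initial point.

The main theorem of Li and Zhou \cite[Theorem III.7]{LZ} asserts that no such
construction is needed. It assumes $m\ge c_1(\delta)n\log n$ Gaussian measurements
or $L\ge c_2(\delta)\log^3n$ patterns. Its conclusion is that, from any
$z_0\ne0$ and with high probability, each sufficiently small step reduces the
distance to the solution set, and a particular stepsize multiplies that distance
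by $O(\delta)$. \emph{Both assertions are false}
(Proposition~\ref{prop:false}), so the theorem cannot be proved at its stated
strength.

Convergence from a random initial point is nevertheless known for Gaussian
vectors. Sun, Qu and Wright \cite{SQW} showed for $m\ge Cn\log^3n$ that $f$ has
negative curvature at every critical point other than the solutions, and gradient
descent almost always avoids such points \cite{Lee}. Cai, Huang, Li and Wang
\cite{CHLW} reached $m\ge Cn\log n$, stating their theorem for real vectors. Both
proofs cover the space by regions and treat each region separately. The simplest
proof we know is McRae's \cite{McRae}. It derives the negative curvature from an
upper bound on one matrix and a uniform lower bound on $f$, the latter based on
\cite{SQW}. For real Gaussian vectors, Chen, Chi, Fan and Ma \cite{CCFM} also
bound the number of iterations, using more measurements and a much longer
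argument.

Less is known for CDP, where the rows belonging to one mask are dependent. Cai,
Jin, Wu and Xia \cite{CJWX} use a dual certificate and suprema of chaos processes
to obtain, with $O(\log n)$ masks, a lower bound that loses a factor $\log^4n$.
This excludes spurious minimizers once $z$ is replaced by a matrix with
$O(\log^5n)$ columns. Huang and Wang \cite{HW} prove local convergence of the
Gauss--Newton method with $O(\log^6n)$ fixed masks. We know of no valid earlier
proof of global convergence for \eqref{eq:cost} itself in this model.

This paper proves a corrected form of the theorem of \cite{LZ} for both models,
with no loss in sample size or probability (Theorem~\ref{thm:main}). We keep
McRae's two hypotheses. The main simplification is in the lower bound on $f$: we
never estimate the quartic process directly. It is enough to control the bounded
function $\frac1m\sum_r\exp(i\re a_r^*z)$, because L\'evy's continuity theorem and
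Fatou's lemma then give the lower bound. For Gaussian vectors this control is
immediate from the contraction principle. For CDP the exponential factors over
the coordinates of $z$, and we expose these in blocks of decreasing magnitude.
This last device comes from Cherapanamjeri and Nelson \cite{CN}, who treat
Lipschitz functions of Hadamard transforms with $O(\log^5n)$ Gaussian diagonals.
Sorting coordinates into blocks also appears in \cite{KW}.

Section~\ref{sec:gd} records the derivatives of $f$ and fixes the stepsize.
Section~\ref{sec:results} states the convergence theorem and the counterexample,
and Section~\ref{sec:end} discusses what remains open. All proofs are in the
Appendix. They quote general theorems of probability and dynamics, but no result
about phase retrieval.

\section{Cost Function and Gradient Descent}\label{sec:gd}

\subsection{Gradient and Hessian}

Identify $\C^n$ with $\mathbb R^{2n}$ through the inner product $\re h^*z$, and put
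\[
 Y(z)=\frac1m\sum_r|a_r^*z|^2a_ra_r^*,\qquad
 R(z,w)=\frac1m\sum_r\bigl(|a_r^*z|^2-|a_r^*w|^2\bigr)^2 .
\]
Thus $f(z)=\frac12R(z,x)$. Expanding the square gives
$f(z+h)=f(z)+2\re h^*\nabla f(z)+Q_z(h)+O(\|h\|^3)$, where
\begin{align}
 \nabla f(z)&=\bigl(Y(z)-Y(x)\bigr)z,\label{eq:grad}\\
 Q_z(h)&=h^*\bigl(2Y(z)-Y(x)\bigr)h
   +\frac1m\re\sum_r\bigl(\overline{a_r^*z}\,a_r^*h\bigr)^2.\label{eq:hess}
\end{align}
As in \cite{LZ,WF}, $\nabla f$ is half the Euclidean gradient. Its derivative
$H_z$ is a symmetric real-linear operator with $Q_z(h)=\re h^*H_zh$. The last term
of \eqref{eq:hess} changes sign when $h$ is replaced by $ih$, so
\begin{equation}\label{eq:pair}
 \tfrac12\bigl(Q_z(h)+Q_z(ih)\bigr)=h^*\bigl(2Y(z)-Y(x)\bigr)h .
\end{equation}

\subsection{Algorithm and Stepsize}

Let $\kappa=\max_{\|h\|=1}\frac1m\sum_r|a_r^*h|^4$. Fix any radius
$\rho\ge2\|x\|$ and let $B=\{z:\|z\|<\rho\}$. Starting from $z_0\in B$, we iterate
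\begin{equation}\label{eq:gd}
 z_{k+1}=G(z_k):=z_k-\alpha\nabla f(z_k),\qquad 0<\alpha<\frac1{3\kappa\rho^2}.
\end{equation}
The Cauchy--Schwarz inequality gives $\|Y(z)\|\le\kappa\|z\|^2$, and
\eqref{eq:hess} gives $-h^*Y(x)h\le Q_z(h)\le3h^*Y(z)h$. Hence
\begin{equation}\label{eq:smooth}
 \alpha\|Y(z)\|<1\quad\text{and}\quad\alpha\|H_z\|<1\qquad(z\in B).
\end{equation}

\section{Theoretical Results}\label{sec:results}

Throughout, $n\ge2$ and the signal $x\ne0$ is fixed. We use the two models of
\cite{LZ}. In the \emph{Gaussian model} the $a_r$ are independent with law
$N(0,I/2)+iN(0,I/2)$. In the \emph{CDP model} $m=nL$, $r=(l,k)$, and
\[
 a_{l,k}^*z=\sum_{j=0}^{n-1}e^{-2\pi ijk/n}\,b_{lj}z_j,\qquad
 1\le l\le L,\quad0\le k<n .
\]
The mask entries $b_{lj}$ are independent copies of an octanary variable $b$. Its
phase is uniform on $\{\pm1,\pm i\}$ and, independently, $|b|^2$ equals $1/2$ or
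$3$ with probabilities $4/5$ and $1/5$. The sampling assumption is
\begin{equation}\label{eq:samples}
 m\ge Cn\log n\quad\text{(Gaussian)},\qquad L\ge C\log^2n\quad\text{(CDP)},
\end{equation}
with $C$ a sufficiently large absolute constant.

\subsection{Global Convergence of Gradient Descent}

\begin{definition}
Let $\chi=\{e^{i\theta}x:\theta\in\mathbb R\}$, and let $\dist(z,x)$ be the
distance from $z$ to $\chi$. The empirical characteristic function of the
sampling vectors is
\[
 \Phi(z)=\frac1m\sum_r\exp(i\re a_r^*z).
\]
We write $\bar f,\bar R,\bar\Phi$ for the deterministic functions obtained by
taking expectations of $f,R,\Phi$ at fixed arguments.
\end{definition}

\begin{lem}\label{lem:mom}
In both models $\E\,|a_r^*z|^2a_ra_r^*=\|z\|^2I+zz^*$, and therefore
\begin{equation}\label{eq:mean}
 \tfrac12\bar R(z,w)=\bigl(\|z\|^2-\|w\|^2\bigr)^2+\|z\|^2\|w\|^2-|w^*z|^2 .
\end{equation}
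Moreover,
\begin{equation}\label{eq:tail}
 \PP\bigl(|a_r^*h|^2>t\bigr)\le4e^{-t/12}\qquad(\|h\|\le1,\ t>0).
\end{equation}
\end{lem}

\begin{lem}\label{lem:fatou}
There are absolute constants $K\ge1$ and $\varepsilon\in(0,1]$ with the following
property. In either model, and for all $n$ and $m$, any realization satisfying
\begin{equation}\label{eq:char}
 |\Phi(z)-\bar\Phi(z)|\le\varepsilon\qquad\text{for all }\|z\|\le K
\end{equation}
also satisfies
\begin{equation}\label{eq:lower}
 R(z,w)\ge\tfrac9{10}\bar R(z,w)\qquad\text{for all }z,w\in\C^n .
\end{equation}
\end{lem}

\begin{lem}\label{lem:char}
Under \eqref{eq:samples}, the bound \eqref{eq:char} holds with probability at
least $1-n^{-4}$.
\end{lem}

\begin{lem}\label{lem:upper}
Under \eqref{eq:samples}, with probability at least $1-n^{-4}$,
\begin{equation}\label{eq:upper}
 \|Y(x)\|\le\tfrac52\|x\|^2 .
\end{equation}
\end{lem}

\begin{lem}\label{lem:saddle}
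Suppose that \eqref{eq:lower} and \eqref{eq:upper} hold. If $\nabla f(z)=0$ and
$z\notin\chi$, then $H_z$ has a negative eigenvalue.
\end{lem}

\begin{remark}
Lemma~\ref{lem:saddle} is a variant of \cite[Theorem 1]{McRae}, and its test
direction follows that work. Write the constants in \eqref{eq:lower} and
\eqref{eq:upper} as $1-\delta_L$ and $2+\delta_U$. Identity \eqref{eq:pair} reduces
the proof to one inequality, which needs $3\delta_L+\delta_U<1$. The condition in
\cite{McRae} is $9\delta_L+4\delta_U<1$. Lemma~\ref{lem:upper} is a standard
truncation estimate (compare \cite{WF,McRae,HW}), which we prove for completeness.
\end{remark}

\begin{theorem}[Global Convergence]\label{thm:main}
Assume \eqref{eq:samples}. In either model, the following holds with probability
at least $1-n^{-3}$. For every $\rho\ge2\|x\|$, every stepsize $\alpha$ as in
\eqref{eq:gd}, and Lebesgue almost every $z_0\in B$, the iterates converge to a
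point of $\chi$. They satisfy
\begin{equation}\label{eq:descent}
 f(z_{k+1})\le f(z_k)-\alpha\|\nabla f(z_k)\|^2\qquad(k\ge0),
\end{equation}
and there is a finite $k_0$, depending on the trajectory, such that
\begin{equation}\label{eq:rate}
 \dist(z_{k+1},x)\le\bigl(1-\tfrac25\alpha\|x\|^2\bigr)\dist(z_k,x)
 \qquad(k\ge k_0).
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item An initial point drawn from any density on $B$ succeeds almost surely. The
failure probability $n^{-3}$ is below those stated in \cite{LZ}, which are
$20e^{-\gamma m}+4m/n^4$ and $(4L+2)/n^3$.
\item The stepsize can be chosen from the data. Taking $(z,w)=(x,0)$ in
\eqref{eq:lower} shows that $\rho=2(\frac1m\sum_ry_r^2)^{1/4}$ is admissible. Also
$\kappa\le\max_r\|a_r\|^2\cdot\|\frac1m\sum_ra_ra_r^*\|$, which is at most $9n$ in
the CDP model.
\end{enumerate}
\end{remark}

\subsection{Failure of the Strict Descent Property}

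Unlike the statement in \cite{LZ}, Theorem~\ref{thm:main} has a waiting time $k_0$
and an exceptional set of nonzero initial points. Neither can be removed.

\begin{prop}\label{prop:false}
Let $\|x\|=1$.
\begin{enumerate}
\item[(i)] Fix $z$ with $\|z\|=1/2$ and $|x^*z|\le1/24$. With probability
$1-O(1/m)$ in the Gaussian model and $1-O(1/L)$ in the CDP model,
\[
 \dist\bigl(z-\alpha\nabla f(z),x\bigr)>\dist(z,x)\qquad\text{for all }\alpha>0,
\]
and the same holds throughout a neighborhood of $z$. The implied constants are
absolute.
\item[(ii)] Whenever \eqref{eq:lower} holds, $f$ has a critical point outside
$\chi\cup\{0\}$.
\end{enumerate}
\end{prop}

\begin{remark}
Take $m=\lceil c_1n\log n\rceil$ or $L=\lceil c_2\log^3n\rceil$ and let
$n\to\infty$. The probability in (i) tends to one, and so does the probability
claimed in \cite{LZ} for the opposite inequality. This refutes both assertions of
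\cite[Theorem III.7]{LZ}, whatever the stepsize rule. Such points are typical,
since a uniform $z$ on the sphere of radius $1/2$ has $\E|x^*z|^2=1/(4n)$.

The error enters just after \cite[Definition 1]{LZ}, where the unit error
direction $h$ is said to satisfy $\re(h^*xe^{i\phi(z)})=\|x\|$. By the equality case
of the Cauchy--Schwarz inequality, this forces $z$ to be a multiple of $x$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:end}

The distance to the solution need not decrease along gradient descent. The method
still converges from almost every initial point, at the sample sizes proposed in
\cite{LZ}. In the Gaussian model this conclusion was essentially known, and our
contribution is a shorter path through the scheme of \cite{McRae}. In the CDP
model the conclusion appears to be new, as does the bound \eqref{eq:lower}, which
holds for all pairs of signals at once. Neither model needs a partition into
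regions, a dual certificate, or a basin of convexity of quantified size.

The result has three limitations. We give no bound on $k_0$. The factor in
\eqref{eq:rate} is close to one, unlike the factor $O(\delta)$ claimed in
\cite{LZ}. The constant $C$ is not explicit, because Lemma~\ref{lem:fatou} is
proved by compactness. We leave open whether $O(\log n)$ masks suffice, as they do
for semidefinite relaxation \cite{HL}.

\appendix

\subsection{Lemmas and Proofs}

By scaling we assume $\|x\|=1$ from now on. We use four standard inequalities.

\begin{itemize}
\item[(P1)] \cite[Theorem 6.7]{BLM} Let $F$ be a function of independent variables,
and let $F_j$ be its infimum over the $j$th variable. If $\sum_j(F-F_j)^2\le v$
everywhere, then $\PP(F>\E F+t)\le e^{-t^2/(2v)}$.

\item[(P2)] (Symmetrization and contraction \cite[Lemma 6.3, Theorem 4.12]{LT}.)
Let the $a_r$ be independent, let $\sigma_r$ be independent random signs, and let
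$\psi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Then
\[
 \E\sup_{\|z\|\le K}\Bigl|\sum_r\bigl(\psi(\re a_r^*z)-\E\psi(\re a_r^*z)\bigr)\Bigr|
 \le4K\,\E\Bigl\|\sum_r\sigma_ra_r\Bigr\| .
\]

\item[(P3)] (Bernstein \cite[Corollary 2.11]{BLM}.) Suppose
$\E|X|^p\le\frac12p!\,vu^{p-2}$ for all integers $p\ge2$. The average of $m$
independent copies of $X$ differs from $\E X$ by more than $t$ with probability at
most $2\exp(-mt^2/(2v+2ut))$.

\item[(P4)] (Matrix Bernstein \cite[Theorem 1.4]{Tropp}.) Let $X_l\preceq uI$ be
independent centered Hermitian $n\times n$ matrices with
$\sum_l\E X_l^2\preceq vI$. Then
$\PP(\lambda_{\max}(\sum_lX_l)\ge t)\le n\exp(-t^2/(2v+2ut/3))$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The entries $\xi_j$ of one sampling vector are independent, with
$\E\xi_j=\E\xi_j^2=0$, $\E|\xi_j|^2=1$ and $\E|\xi_j|^4=2$. Hence
$\E\,\overline{\xi_j}\xi_k\xi_p\overline{\xi_q}
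=\delta_{jk}\delta_{pq}+\delta_{jp}\delta_{kq}$, which is the first claim. It gives
$\E|a_r^*z|^2|a_r^*w|^2=\|z\|^2\|w\|^2+|w^*z|^2$, and \eqref{eq:mean} follows. For
Gaussian vectors the probability in \eqref{eq:tail} is at most $e^{-t}$. For CDP,
apply Hoeffding's inequality to the real and imaginary parts of $a_r^*h$, using
$|b|\le\sqrt3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fatou}]
Suppose not. Then for each integer $j\ge1$ some realization of some model
satisfies \eqref{eq:char} with $K=j$ and $\varepsilon=1/j$, but violates
\eqref{eq:lower} at a pair $(p_j,q_j)$. Both sides of \eqref{eq:lower} depend only
on $zz^*-ww^*$, which has at most one eigenvalue of each sign. After diagonalizing
and scaling, we may assume $p_j^*q_j=0$ and $\|p_j\|^4+\|q_j\|^4=1$.

Let $\mu_j$ be the empirical distribution of the points
$(a_r^*p_j,a_r^*q_j)\in\C^2$ in that realization. Let $\nu_j$ be the expected
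empirical distribution in the same model, with $p_j,q_j$ held fixed. For
$P(\xi,\eta)=(|\xi|^2-|\eta|^2)^2$ we have
\[
 \int P\,d\mu_j<\frac9{10}\int P\,d\nu_j,\qquad \int P\,d\nu_j\ge1,
\]
the second inequality by \eqref{eq:mean}. By \eqref{eq:tail}, the $\nu_j$ are tight
and $P$ is uniformly integrable with respect to them. So along a subsequence
$\nu_j\to\nu$ weakly and $\int P\,d\nu_j\to\int P\,d\nu\in[1,\infty)$.

The characteristic functions of $\mu_j$ and $\nu_j$ at $(s,t)\in\C^2$ are
$\Phi(sp_j+tq_j)$ and $\bar\Phi(sp_j+tq_j)$. They differ by at most $1/j$ once
$j\ge|s|+|t|$. By L\'evy's continuity theorem, $\mu_j\to\nu$ weakly as well. Since
$P$ is continuous and nonnegative, Fatou's lemma gives
\[
 \int P\,d\nu\le\liminf_j\int P\,d\mu_j\le\frac9{10}\int P\,d\nu,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:char}, Gaussian model]
Put $\Delta=\Phi-\bar\Phi$ and $F=\sup_{\|z\|\le K}|\Delta(z)|$. Applying (P2) to
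$\cos$ and $\sin$ gives $\E F\le8K\sqrt{n/m}\le\varepsilon/2$. Changing one $a_r$
changes $F$ by at most $2/m$, so (P1) gives
$\PP(F>\varepsilon)\le e^{-m\varepsilon^2/32}\le n^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:char}, CDP model]
Again put $\Delta=\Phi-\bar\Phi$. The constants $C_1,C_2,\ldots$ depend only on $K$
and $\varepsilon$. For arbitrary complex mask entries, Parseval's identity reads
\begin{equation}\label{eq:parseval}
 \frac1m\sum_r|a_r^*z|^2=\frac1L\sum_{l,j}|b_{lj}|^2|z_j|^2 .
\end{equation}
Thus $\Delta$ is $2\sqrt3$-Lipschitz. Let $\Gamma$ consist of the vectors of norm at
most $K$ whose real and imaginary coordinates are multiples of
$\varepsilon/(10n)$. Rounding toward zero moves a vector by at most
$\varepsilon/10$, so it suffices to prove $|\Delta|\le\varepsilon/2$ on $\Gamma$.

\emph{Adding one block.} Let $p,q\in\Gamma$ have disjoint supports. Let $\E_q$
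denote expectation over the entries $b_{lj}$ with $q_j\ne0$, and put
\[
 M(p,q)=\Phi(p+q)-\E_q\Phi(p+q).
\]
For $\zeta\in\C$, both $\E e^{i\re(b\zeta)}=\E\cos\re(b\zeta)$ and
$e^{-|\zeta|^2/4}$ lie between $1-|\zeta|^2/4$ and $1-|\zeta|^2/4+|\zeta|^4/12$.
Both have modulus at most one, so multiplying over the coordinates of $q$ gives
$|\E e^{i\re a_r^*q}-e^{-\|q\|^2/4}|\le\|q\|_4^4/12$ for every $r$. Therefore
\[
 \bigl|\E_q\Phi(p+q)-e^{-\|q\|^2/4}\Phi(p)\bigr|\le\|q\|_4^4/12 .
\]
The same bound holds for the expectation of the difference on the left, and
subtracting yields
\begin{equation}\label{eq:step}
 |\Delta(p+q)|\le|\Delta(p)|+|M(p,q)|+\|q\|_4^4 .
\end{equation}

\emph{Fluctuation of one block.} Condition on the entries $b_{lj}$ with $q_j=0$.
Let $F$ be one of $\pm\re\Phi(p+q)$, $\pm\im\Phi(p+q)$, viewed as a smooth function
of the remaining entries. The first two derivatives of $\sin$ and $\cos$ are
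bounded by one. By \eqref{eq:parseval}, an increment $(\eta_{lj})$ of the entries
therefore changes $F$ by a linear term of modulus at most $\sqrt\tau$, plus a
remainder of modulus at most $\tau/2$, where
$\tau=\frac1L\sum_{l,j}|\eta_{lj}|^2|q_j|^2$. In particular, the Euclidean gradient
$(g_{lj})$ of $F$ satisfies $\sum|g_{lj}|^2\le\|q\|_\infty^2/L$.

Two values of $b$ differ by at most $2\sqrt3$. Hence replacing the single entry
$b_{lj}$ changes $F$ by at most $2\sqrt3|g_{lj}|+6|q_j|^2/L$. The squares of these
bounds sum to at most $(24+72K^2)\|q\|_\infty^2/L$, and (P1) gives
\[
 \PP\bigl(|M(p,q)|>t\|q\|_\infty\bigr)\le4e^{-Lt^2/C_1}.
\]
At most $n^{C_2s}$ pairs $p,q\in\Gamma$ have at most $s$ nonzero entries each. By a
union bound, with probability at least $1-n^{-4}$,
\begin{equation}\label{eq:block}
 |M(p,q)|\le C_3\|q\|_\infty\sqrt{\frac{s\log n}L}
\end{equation}
for all $s\ge1$ and all such pairs with disjoint supports.

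\emph{Summing the blocks.} Fix a power of two $s_0\ge4K^4/\varepsilon$. Given
$z\in\Gamma$, order its entries by modulus, $\zeta_1\ge\zeta_2\ge\cdots$, with
$\zeta_j=0$ for $j>n$. Let $z^{[s]}\in\Gamma$ retain the first $s$ entries in this
order. Start from $\Delta(z^{[s_0]})=M(0,z^{[s_0]})$. For each
$s\in\{s_0,2s_0,4s_0,\ldots\}$ below $n$, apply \eqref{eq:step} with $p=z^{[s]}$ and
$q=z^{[2s]}-z^{[s]}$. By \eqref{eq:block},
\[
 |\Delta(z)|\le C_3\sqrt{\frac{\log n}L}
 \Bigl(K\sqrt{s_0}+\sum_s\sqrt s\,\zeta_s\Bigr)+\sum_{j>s_0}\zeta_j^4 .
\]
The last sum is at most $K^2\zeta_{s_0}^2\le K^4/s_0\le\varepsilon/4$. Since
$s\zeta_s^2\le2\sum_{s/2<j\le s}\zeta_j^2$ and there are at most $\log_2n$ values of
$s$, the Cauchy--Schwarz inequality gives
$\sum_s\sqrt s\,\zeta_s\le K\sqrt{2\log_2n}$. Hence
$|\Delta(z)|\le C_4(\log n)/\sqrt L+\varepsilon/4\le\varepsilon/2$ by
\eqref{eq:samples}.
\end{proof}

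\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $N=m/n$ in the Gaussian model and $N=L/\log n$ in the CDP model. In both,
$N\ge C\log n$ and $m\le n^2N$. Put $T=10^{-4}N\ge1$ and
$W=\frac1m\sum_r\min(y_r,T)\,a_ra_r^*$. By \eqref{eq:tail},
\[
 \PP\bigl(W\ne Y(x)\bigr)\le4n^2Ne^{-T/12}\le n^{-5}.
\]
Also $\E W\preceq\E Y(x)\preceq2I$. It remains to show that
$\lambda_{\max}(W-\E W)>1/2$ has probability at most $n^{-5}$.

In the Gaussian model, fix a unit vector $h$ and let $X=\min(y_r,T)|a_r^*h|^2$.
H\"older's inequality and $\E|a_r^*h|^{2k}=k!$ give
\[
 \E X^p\le T^{p-2}\,\E|a_r^*x|^4|a_r^*h|^{2p}\le T^{p-2}(p+2)!\le12\,p!\,(2T)^{p-2}.
\]
By (P3), $|h^*(W-\E W)h|>1/4$ has probability at most
$2e^{-m/(784T)}\le2e^{-12n}$. The norm of a Hermitian matrix is at most twice the
largest modulus of its quadratic form on a $\frac14$-net of the sphere, and there
is such a net with at most $9^{2n}$ points. The failure probability is thus at
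most $2\cdot9^{2n}e^{-12n}\le n^{-5}$.

In the CDP model $W=\frac1L\sum_lW_l$, where
$W_l=\frac1n\sum_k\min(y_{l,k},T)a_{l,k}a_{l,k}^*$ are independent and identically
distributed. Parseval's identity gives $0\preceq W_l\preceq3TI$, so
$\E W_l^2\preceq6TI$. Apply (P4) to $W_l-\E W_l$ with $u=3T$, $v=6TL$ and $t=L/2$.
The failure probability is at most $ne^{-L/(52T)}\le n^{-5}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Let $t=\|z\|^2$, and let $h$ be the orthogonal projection of $x$ onto
$\{w:z^*w=0\}$. By \eqref{eq:mean} and $\|h\|\le1$,
\[
 \bar f(z)=(t-1)^2+t\|h\|^2\ge(t^2-t+1)\|h\|^2\ge\tfrac34\|h\|^2,
\]
and $\bar f(z)>0$ because $z\notin\chi$. The Hermitian matrix $S=Y(z)-Y(x)$
annihilates $z$, and $x-h$ is a multiple of $z$. Hence
$h^*Sh=x^*Sx-z^*Sz=-2f(z)$. Now \eqref{eq:pair}, \eqref{eq:lower} and
\eqref{eq:upper} give
\[
 \tfrac12\bigl(Q_z(h)+Q_z(ih)\bigr)=h^*Y(x)h-4f(z)
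 \le\Bigl(\frac52\cdot\frac43-4\cdot\frac9{10}\Bigr)\bar f(z)<0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two general facts about iterations in $\mathbb R^d$.

\begin{itemize}
\item[(D1)] \cite[Theorem 3.2]{AMA} Let $f$ be real analytic and let $(z_k)$ be
bounded. Suppose that $f(z_k)-f(z_{k+1})\ge c\|\nabla f(z_k)\|\|z_{k+1}-z_k\|$ for
some $c>0$, and that $f(z_{k+1})=f(z_k)$ implies $z_{k+1}=z_k$. Then $(z_k)$
converges.

\item[(D2)] \cite[Theorem 2]{Lee} Let $G$ be a $C^1$ map of an open set into itself,
with $DG$ invertible everywhere. The points whose orbits converge to a fixed point
at which $DG$ has an eigenvalue of modulus greater than one form a null set.
\end{itemize}

\begin{proof}
By Lemmas~\ref{lem:fatou}--\ref{lem:upper}, both \eqref{eq:lower} and
\eqref{eq:upper} hold with probability at least $1-2n^{-4}\ge1-n^{-3}$. The rest of
the proof is deterministic.

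\emph{The iterates stay in $B$.} Taking $w=0$ in \eqref{eq:lower} gives
$z^*Y(z)z\ge\frac95\|z\|^4$. In particular $\kappa\ge9/5$, so $\alpha<1/20$. For
$z\in B$, \eqref{eq:smooth} gives $(I-\alpha Y(z))^2\preceq I-\alpha Y(z)$, and
therefore
\[
 \|G(z)\|\le\|(I-\alpha Y(z))z\|+\alpha\|Y(x)z\|
 \le\bigl(1-\tfrac9{10}\alpha\|z\|^2+\tfrac52\alpha\bigr)\|z\| .
\]
The right side is at most $\|z\|$ if $\|z\|\ge5/3$, and at most $15/8<\rho$
otherwise. So each orbit stays in a compact subset of $B$.

\emph{The iterates converge to $\chi$.} Taylor's formula on the convex set $B$ and
\eqref{eq:smooth} give
\[
 f(G(z))\le f(z)-2\alpha\|\nabla f(z)\|^2+\alpha\|\nabla f(z)\|^2,
\]
which is \eqref{eq:descent}. By (D1) every orbit converges. Its limit $z\in B$ is
fixed by $G$, so $\nabla f(z)=0$. The derivative $DG=I-\alpha H_z$ is invertible on
$B$ by \eqref{eq:smooth}. At a critical point outside $\chi$ it has an eigenvalue
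greater than one, by Lemma~\ref{lem:saddle}. By (D2), the limit lies in $\chi$ for
almost every $z_0$.

\emph{The convergence is geometric.} Let $z\in B$ be close to $\chi$. After a change
of phase, $z=x+h$ with $\|h\|=\dist(z,x)$, and then $\beta=x^*h$ is real. Whenever
$\beta$ is real, \eqref{eq:mean} and \eqref{eq:lower} give
\begin{equation}\label{eq:local}
 f(x+h)\ge\tfrac9{10}\bigl((2\beta+\|h\|^2)^2+\|h\|^2-\beta^2\bigr)
 \ge\tfrac9{10}\|h\|^2-4\|h\|^3 .
\end{equation}
The polynomial $h\mapsto f(x+h)$ has no constant or linear term. Euler's identity
therefore gives $\re h^*\nabla f(z)=f(z)+O(\|h\|^3)$, with a constant depending on
the sampling vectors. Also $\alpha\|\nabla f(z)\|^2\le f(z)$ by \eqref{eq:descent}.
Thus
\[
 \dist(G(z),x)^2\le\|h-\alpha\nabla f(z)\|^2
 \le\|h\|^2-\alpha f(z)+O(\alpha\|h\|^3)\le\bigl(1-\tfrac45\alpha\bigr)\|h\|^2
\]
once $\|h\|$ is small enough. Taking square roots proves \eqref{eq:rate}.
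\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}

\begin{proof}
(i) Let $g=\nabla f(z)$. From $\dist(z,x)^2=\|z\|^2+1-2|x^*z|$ we obtain, for all
$\alpha>0$,
\[
 \dist(z-\alpha g,x)^2-\dist(z,x)^2\ge2\alpha\bigl(-\re z^*g-|x^*g|\bigr).
\]
By Lemma~\ref{lem:mom}, $\E g=(2\|z\|^2-1)z-(x^*z)x=-z/2-(x^*z)x$. Hence
$-\E z^*g\ge1/8$ and $|\E x^*g|=\frac32|x^*z|\le1/16$.

Each of $z^*g$ and $x^*g$ is an average of $m$ independent terms in the Gaussian
model, and of $L$ independent terms, one per mask, in the CDP model. By
\eqref{eq:tail} and the inequalities of H\"older and Jensen, the variances of these
terms are bounded by an absolute constant. By Chebyshev's inequality, both
averages are within $1/40$ of their means with the stated probability. Then
$-\re z^*g-|x^*g|\ge1/80$. By continuity this quantity stays positive near $z$.

(ii) If $x^*h$ is real, \eqref{eq:local} gives
$3h^*Y(x)h\ge Q_x(h)\ge\frac9{10}\|h\|^2$. Every $h$ has a unimodular multiple of
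this kind, so $Y(x)$ is positive definite. For a unit vector $w$ we have
$R(w,0)\ge9/5$ and
\[
 2f(sw)=s^4R(w,0)-2s^2w^*Y(x)w+R(x,0).
\]
This is minimized over $s>0$ at $s(w)=(w^*Y(x)w/R(w,0))^{1/2}$, which is smooth in
$w$. Choose $w$ on the unit sphere to maximize $f(s(w)w)$. At $s(w)w\ne0$ the radial
derivative of $f$ vanishes, and by the chain rule so do the tangential
derivatives. The maximum is positive, because \eqref{eq:lower} gives $f(z)>0$
whenever $x^*z=0$. So this critical point is not in $\chi$.
\end{proof}

\end{document}
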